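# Coins Matter: Optimal Randomness for Differentially Private Continual Counting with Fine-grained Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichtenberger, Henzinger and Upadhyay gave a differentially private counter with an explicit error bound in each of $T$ rounds. It draws Gaussian noise in every round, as do the later factorization mechanisms. We show that, for fixed privacy parameters, the same bound can be met with $T\exp(-\Omega(\ln^{3/4}T))$ random bits in total, without computational assumptions. The exponent $3/4$ is optimal. More generally, the number of random bits needed for $(\epsilon,\delta)$-private continual counting with error $\alpha$ is
$$\Theta\Big(\frac{T}{\epsilon\alpha^2}\Big)\cdot 2^{-\Theta(\sqrt{\delta\alpha})},$$
up to an additive $O(\log\alpha)$, once $\alpha$ exceeds a constant multiple of the error of the binary mechanism. This includes pure privacy. The upper bound is a transformation that applies to any counter. The lower bound holds for all online mechanisms.

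## 1 Introduction

Statistics such as case counts are published repeatedly while the data keep arriving, and each record must stay private across all the publications. Dwork et al. [DNPR10] and Chan et al. [CSS11] formalized this as *continual observation*. Its basic problem is *binary counting*: after each bit $x_t$ of a stream of length $T$, output an estimate $a_t$ of $S_t=x_1+\dots+x_t$. Their binary mechanism has maximum error $O(\log^2T)$ with Laplace noise and $O(\log^{3/2}T)$ with Gaussian noise [JRSS23].

Fichtenberger, Henzinger and Upadhyay [FHU22] made the constant explicit by factoring the counting matrix into two lower-triangular matrices. Their Theorem 2 states that, with probability $1-\beta$, every round $t\le T$ satisfies
$$|a_t-S_t|\le C_{\epsilon,\delta}\,\Psi(t)\sqrt{2\ln(T/\beta)},\tag{1}$$
where
$$\Psi(t)=1+\frac1\pi\ln\frac{4t-3}5,\qquad C_{\epsilon,\delta}=\frac2\epsilon\sqrt{\frac49+\ln\Big(\frac1\delta\sqrt{\frac2\pi}\Big)}.$$

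Much has been settled since. The best factorization has cost $\frac1\pi\ln T+0.7018\ldots+o(1)$ [HKU25, HKUU27]. The order $\log^{3/2}T$ is optimal among all mechanisms [BDL26, HL26]. Nearly optimal noise can be generated in polylogarithmic space [DMP+24].

These factorization mechanisms still consume a noise sample in every round, and secure randomness is expensive at scale [GL20]. Canonne, Su and Vadhan [CSV25] showed that a *batch* of $d$ counting queries can be answered with $O(\log d)$ expected random bits at some loss in accuracy. Later work on batch queries includes [Ghe25, GKKM26], and Kalinin and Pagh [KP26] reduce the private randomness of the Gaussian mechanism by dithering.

Under continual observation with error $\alpha$, one can update the output only every $\Theta(\alpha)$ rounds and round away part of the noise. This saves a factor polynomial in $\alpha$. We know of no earlier counter that attains (1) with fewer than $T/\mathrm{polylog}(T)$ bits, and of no lower bound specific to this model. We therefore ask:

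> *How many random bits does a private counter need to keep the fine-grained error bound?*

**Our contributions.** For fixed privacy parameters the answer is $T\exp(-\Theta(\ln^{3/4}T))$. We also determine the trade-off between error and randomness for larger errors and for small $\delta$, including $\delta=0$.

**Organization.** We first state the problem, the results and the ideas. Section 2 collects standard facts. Sections 3 and 4 prove the upper bounds, Section 5 derives their consequences, and Section 6 proves the lower bounds.

### 1.1 The Formal Problem

The counting matrix $M_{\mathsf{count}}$ has ones on and below the diagonal and zeros above it, so $(M_{\mathsf{count}}x)_t=S_t$. A mechanism is *online* if the distribution of its first $t$ outputs depends only on $x_1,\dots,x_t$. A *counter* is an online mechanism with inputs in $\{0,1\}^T$, $T\ge2$, and real outputs $a_1,\dots,a_T$. It is *$(\alpha,\beta)$-accurate* if, for every input,
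$$\Pr\big[\max_t|a_t-S_t|>\alpha\big]\le\beta.$$
As in [DNPR10, FHU22], privacy is at the event level and the stream is fixed in advance.

A counter *uses $r$ random bits* if its only randomness is a tape of independent fair bits and, on every input, it reads at most $r$ of them in expectation. Computation is not charged.

### 1.2 Our Results

Throughout, $C$ denotes a sufficiently large absolute constant, which may differ between statements.

**1. Upper bounds.** Any counter can be made economical in randomness at a small cost in privacy and accuracy.

**Theorem 1 (Reducing the randomness of a counter).** *Let $\epsilon_1\in(0,1]$, $\delta_1\in[0,1)$, $\beta_1\in(0,1)$ and $\alpha_1\ge C\epsilon_1^{-1}\ln^{5/4}(T/\beta_1)$. Suppose some counter, with any source of randomness, is $(\epsilon_0,\delta_0)$-differentially private and $(\alpha_0,\beta_0)$-accurate. Then there is an $(\epsilon_0+\epsilon_1,\delta_0+\delta_1)$-differentially private, $(\alpha_0+\alpha_1,\beta_0+\beta_1)$-accurate counter that uses*
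$$\frac{CT}{\epsilon_1\alpha_1^2}\,2^{-\sqrt{\delta_1\alpha_1}/4}+\log_2\alpha_1+2$$
*random bits.*

Since $5/4<3/2$, the extra error can be an arbitrarily small fraction of the bound (1). Let $\sigma_{\epsilon,\delta}$ be the least standard deviation for which the Gaussian mechanism with sensitivity one is $(\epsilon,\delta)$-private.

**Theorem 2 (Fine-grained error with few random bits).** *Fix $\epsilon,\delta,\beta,\eta\in(0,1)$. There is $c>0$ such that, for all large $T$, some $(\epsilon,\delta)$-differentially private counter reads at most*
$$T\exp(-c\ln^{3/4}T)$$
*random bits in every execution and, with probability at least $1-\beta$, satisfies*
$$|a_t-S_t|\le(1+\eta)\,\sigma_{\epsilon,\delta}\,\Psi(t)\sqrt{2\ln(T/\beta)}\qquad\text{for all }t\le T.$$

We have $\sigma_{\epsilon,\delta}\le\sqrt{2\ln(1.25/\delta)}/\epsilon\le0.72\,C_{\epsilon,\delta}$. So for $\eta\le1/3$ this counter satisfies (1) in every round.

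**2. Lower bounds.** Theorem 1 is tight up to its absolute constants and its additive term.

**Theorem 3 (Lower bound on randomness).** *Let $\epsilon\in(0,1]$, $0\le\delta\le10^{-5}\epsilon$ and $\alpha\ge1/\epsilon$. If an $(\epsilon,\delta)$-differentially private, $(\alpha,1/3)$-accurate counter uses $r$ random bits, then*
$$r\ge\frac{T}{C\epsilon\alpha^2}\,2^{-C\sqrt{\delta\alpha}}-1.$$

For fixed parameters in this range, error $O(\ln^{3/2}T)$ therefore requires $T\exp(-O(\ln^{3/4}T))$ bits. This matches Theorem 2.

**Corollary 1 (The optimal trade-off).** *Let $\epsilon\in(0,1]$ and $0\le\delta\le10^{-5}\epsilon$.*

*(i) Let $\alpha\ge C\epsilon^{-1}\ln^{3/2}(T)\sqrt{\min\{\ln T,\ln(1/\delta)\}}$. The optimal number $r^*$ of random bits for an $(\epsilon,\delta)$-private, $(\alpha,1/3)$-accurate counter satisfies*
$$\frac{T}{C\epsilon\alpha^2}2^{-C\sqrt{\delta\alpha}}-1\le r^*\le\frac{CT}{\epsilon\alpha^2}2^{-\sqrt{\delta\alpha}/8}+\log_2\alpha+2.$$

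*(ii) Fix $\epsilon$ and $\delta>0$. For large $T$ and $5\log_2\log_2T\le r\le T$, the optimal expected maximum error of an $(\epsilon,\delta)$-private counter that uses $r$ random bits is*
$$\Theta\big(\ln^{3/2}T+\ln^2(T/r)\big).$$

Table 1 summarizes the bounds for fixed privacy parameters.

| Privacy | Maximum error | Randomness | Reference |
|---|---|---|---|
| $\delta>0$ | bound (1) | at least $T$ Gaussian samples | [FHU22] |
| $\delta>0$ | bound (1) | $T\exp(-\Theta(\ln^{3/4}T))$ bits | Theorems 2 and 3 |
| $\delta>0$ | $O(\ln^2T)$ | $O(\log\log T)$ bits | Corollary 1(ii) |
| $\delta=0$ | $C\epsilon^{-1}\ln^2T$ | $\Theta(T/\ln^4T)$ bits | Corollary 1(i) |

*Table 1: Error and randomness of continual counting.*

**Remark 1 (Scope).** The gain over the best known counters is in randomness. Up to the factor $1+\eta$, the leading error constant in Theorem 2 is that of the exactly calibrated Gaussian factorization mechanism. The exponential factor matters only when $\delta\alpha$ is large; for $\delta\alpha\le1$ the main term is $\Theta(T/(\epsilon\alpha^2))$. We have not optimized the absolute constants.

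### 1.3 Our Technical Contribution

**1. Different protection at different scales.** Nearly all the noise in a counter protects short intervals, because these are the most numerous. Yet the shortest $o(\log T)$ scales account for a vanishing share of the error. We replace them with two cheaper layers.

The lowest $h$ levels of a binary tree receive no noise. Their sums are rounded to a grid with one shared random shift. This costs error about $h^2/\delta$ and divides the randomness by $2^h$. The next few levels receive Laplace noise much smaller than the grid, so their rounded values have very little entropy. The original counter is consulted only above these layers.

The ingredients are known. Rounding after a shared shift goes back to Saks and Zhou [SZ99]. Rounding to save privacy noise appears in [CSV25, Ghe25, KP26], and unequal budgets across tree levels appear in [CPS+12]. What is new is the layered combination and its optimality.

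**2. Flows between indistinguishable streams.** A counter with little randomness is almost deterministic over long windows. Privacy then forces it to give *identical* outputs on most pairs of neighboring windows. We prove that an online map with this property has error $\Omega(\log^2n)$ on $n$ bits. This exceeds the $\Theta(\log^{3/2}n)$ forced by privacy alone.

We sum the error over scales with the midrange argument of [BDL26, HL26]. The new step is a lower bound of order $\log n$ at a typical *single* scale. We build paths of length $\Theta(\log n)$ in the input cube along which the outputs stay constant. Because the map is online, the imbalances of path systems in consecutive intervals are martingale differences. They nearly cancel, so short paths can be joined into longer ones with little loss.

## 2 Notations and Preliminaries

We write $\mathsf H$ for Shannon entropy in bits, and $x^{\oplus i}$ for $x$ with bit $i$ flipped.

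**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x^{\oplus i})\in E]+\delta$ for all $x$, $i$ and events $E$.

We use the following standard facts [DR14].

- Privacy is preserved by post-processing, and the parameters of independent mechanisms add.
- Laplace noise of scale $\lambda$ makes a sum of bits $(1/\lambda,0)$-private.
- If $x,x'$ differ in $\ell\le1/\epsilon$ positions, group privacy gives
$$\Pr[\mathcal M(x)\in E]\le3\Pr[\mathcal M(x')\in E]+3\ell\delta.\tag{2}$$

By [BW18], Gaussian noise of standard deviation $\Delta\sigma_{\epsilon,\delta}$ makes a function of $\ell_2$-sensitivity $\Delta$ $(\epsilon,\delta)$-private. Here $\sigma_{\epsilon,\delta}$ solves
$$\Phi\big(\tfrac1{2\sigma}-\epsilon\sigma\big)-e^\epsilon\Phi\big(-\tfrac1{2\sigma}-\epsilon\sigma\big)=\delta,$$
with $\Phi$ the standard normal distribution function. The left side is continuous and strictly decreasing in $\sigma$, so $\sigma_{\epsilon,\delta}$ is continuous in $(\epsilon,\delta)$. For $\epsilon,\delta\in(0,1)$ it is at most $\sqrt{2\ln(1.25/\delta)}/\epsilon$.

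**The square-root mechanism.** Let $f(k)=\binom{2k}k4^{-k}$, and let $L=R$ be lower triangular with entries $f(i-j)$. Then $LR=M_{\mathsf{count}}$, and $f(k)^2\le1/(\pi k)$ for $k\ge1$ [FHU22]. Hence
$$G_t:=\sum_{k<t}f(k)^2\le1+\frac{1+\ln t}\pi.\tag{3}$$
We use (3) rather than $\Psi$, because $G_t$ exceeds $\Psi(t)$ by a constant for large $t$ [HKU25].

The mechanism draws one vector $z\sim N(0,\sigma_{\epsilon,\delta}^2G_T\,\mathbb I)$ for the entire stream and outputs $L(Rx+z)$. It is online. It is $(\epsilon,\delta)$-private because the columns of $R$ have norm at most $\sqrt{G_T}$. Its error in round $t$ is distributed as $N(0,\sigma_{\epsilon,\delta}^2G_TG_t)$. By a union bound, it is $(\alpha,\beta)$-accurate for
$$\alpha=\sigma_{\epsilon,\delta}\,G_T\sqrt{2\ln(2T/\beta)}.\tag{4}$$

The next lemma is classical [KY76, HH97]. We include the proof to show that the simulation is online and pays its overhead only once.

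**Lemma 1.** *(a) If a counter $\mathcal M$ uses $r$ random bits, then $\mathcal M(x)$ is discrete and $\mathsf H(\mathcal M(x))\le r$ for all $x$.*

*(b) An online mechanism $\mathcal M$ with a countable output alphabet can be simulated exactly and online, reading at most $\mathsf H(\mathcal M(x))+4$ fair bits in expectation on input $x$.*

*Proof.* (a) Fix $x$. The string of bits read takes each possible value $s$ with probability $2^{-|s|}$. Its entropy therefore equals its expected length, and it determines the output.

(b) Assign to each possible sequence of the first $t$ outputs a subinterval of $[0,1)$ whose length is its probability. Obtain the intervals of round $t$ by subdividing those of round $t-1$; this requires only $x_1,\dots,x_t$. Regard the tape as the binary expansion of a uniform number $U$. In round $t$, read bits until they place $U$ inside one interval of that round, and give the corresponding output.

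Condition on the final interval, and let $q$ be its length. More than $k$ bits are read only if $U$ lies within $2^{-k}$ of one of its endpoints. The conditional expected number of bits is thus at most
$$\sum_{k\ge0}\min\{1,2^{1-k}/q\}\le\log_2(1/q)+4.$$
Averaging over the final interval proves the claim. ∎

## 3 Proof of Theorem 1

Let $b$ be a power of two, and let the *shift* $s$ be uniform on $\{0,\dots,b-1\}$. For a divisor $w$ of $b$, the grid $s+w\mathbb Z$ divides $\mathbb R$ into cells $[s+kw,\,s+(k+1)w)$. Let $[v]_w$ be the midpoint of the cell containing $v$. Then $|[v]_w-v|\le w/2$, and each integer is a grid point with probability $1/w$.

**Lemma 2.** *Let $v$ be an integer and let $Z$ be a Laplace variable of scale $\lambda\ge1$, independent of $s$. Then $\mathsf H([v+Z]_w\mid s)\le20\lambda/w$.*

*Proof.* Fix $s$. Label each cell that does not contain $v$ by its endpoint $c$ nearest to $v$. Distinct cells receive distinct labels. The probability $p_c$ that $v+Z$ falls in the cell labelled $c$ is at most $e^{-|c-v|/\lambda}$.

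Use $p\log_2(1/p)\le2\sqrt p$ for these cells, and $p\log_2(1/p)\le2(1-p)$ for the cell of $v$. The entropy is then at most
$$\sum_c(2\sqrt{p_c}+2p_c)\le4\sum_{c\in s+w\mathbb Z}e^{-|c-v|/(2\lambda)}.$$
The average over $s$ is $\frac4w\sum_{k\in\mathbb Z}e^{-|k|/(2\lambda)}\le\frac4w(1+4\lambda)\le20\lambda/w$. ∎

*Proof of Theorem 1.* Let $b$ be the largest power of two with $b\le\alpha_1/4$. Set
$$u=\epsilon_1b,\qquad h=\big\lfloor\sqrt{\delta_1b/2}\big\rfloor,\qquad g=\lceil2\log_2u\rceil,\qquad B=2^{h+g}b.$$
If $C$ is large enough, the hypothesis on $\alpha_1$ gives $(g+1)^3\le u^{1/5}$ and $3\ln(T/\beta_1)\le u^{4/5}$. Consequently
$$u\ge(g+1)^3\ln(2T/\beta_1)\qquad\text{and}\qquad u\ge\log_2(T+1).\tag{5}$$

**The mechanism.** A *block of level $j$* is an interval of rounds $((i-1)2^jb,\ i2^jb]$ contained in $\{1,\dots,T\}$. We define an online transcript. It begins with the shift $s$ and has three layers. A block with sum $v$ is reported in its last round.

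1. *Levels $0\le j<h$.* Report $[v]_{w_j}$, where $w_j$ is the largest power of two with $w_j\le b/h$. This layer is empty if $h=0$.
2. *Levels $j=h+k$ with $0\le k<g$.* Report $[v+Z]_{w_j}$. Here $w_j$ is the largest power of two with $w_j\le b/(k+2)^2$, and $Z$ is fresh Laplace noise of scale $\lambda_j=(k+2)^2/\epsilon_1$.
3. *Rounds $B,2B,\dots$.* Report the answer of the given counter, clamped to $[0,T]$ and rounded to an integer. Its other answers are discarded.

The widths are positive integers dividing $b$, because $h\le b$ and $(g+1)^2\le u\le b$.

In round $t$, write $t=mB+\sum_{j<h+g}d_j2^jb+t'$ with $d_j\in\{0,1\}$ and $0\le t'<b$. This splits the first $t$ rounds into a prefix of length $mB$, at most one block per level, and $t'$ further rounds. Let $a_t$ be the report for the prefix (zero if $m=0$) plus the reports for these blocks.

The counter generates the transcript by Lemma 1(b). In particular, it never samples the unrounded noise.

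**Privacy.** Fix $x$ and $i$. At each level, at most one block contains $i$. Its sums under $x$ and $x^{\oplus i}$ are consecutive integers $v$ and $v+1$. In the first layer, the two reports differ only if $v+1$ is a grid point. For $h\ge1$ we have $w_j>b/(2h)$. So the first layers are identical for all but a fraction $2h^2/b\le\delta_1$ of the shifts.

For each fixed shift, the second layer is $(\epsilon_1,0)$-private, since $\sum_j1/\lambda_j\le\epsilon_1$. Together with the third layer it is $(\epsilon_0+\epsilon_1,\delta_0)$-private. Averaging over the shift gives $(\epsilon_0+\epsilon_1,\delta_0+\delta_1)$-privacy.

**Accuracy.** There are at most $2T$ blocks. With probability at least $1-\beta_1$, every Laplace variable of level $j$ has magnitude at most $\lambda_j\ln(2T/\beta_1)$. By (5), the Laplace noise in any answer then totals at most
$$g(g+1)^2\ln(2T/\beta_1)/\epsilon_1\le b.$$
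Rounding the blocks contributes at most $\frac12\sum_jw_j\le b$. The last $t'$ rounds contribute at most $b$. With probability at least $1-\beta_0$, every prefix report has error at most $\alpha_0+1/2$. The total is at most $\alpha_0+4b\le\alpha_0+\alpha_1$.

**Randomness.** Fix $x$. The shift has entropy $\log_2b\le\log_2\alpha_1-2$, and it determines the first layer. By Lemma 2, the entropy of the second layer given the shift is at most
$$\sum_{k<g}\frac{T}{2^{h+k}b}\cdot\frac{40(k+2)^4}{\epsilon_1b}=O\Big(\frac{T}{2^h\epsilon_1b^2}\Big).$$
By (5) and $2^g\ge u^2$, the entropy of the third layer is at most
$$\frac TB\log_2(T+1)\le\frac{T}{2^h\epsilon_1b^2}.$$
Finally, $b>\alpha_1/8$ and $h\ge\sqrt{\delta_1\alpha_1}/4-1$. Lemma 1(b) gives the stated bound. ∎

## 4 Proof of Theorem 2

Let $\kappa\in(0,1/4)$ be a constant to be chosen. Put $\epsilon_0=(1-\kappa)\epsilon$, $\delta_0=(1-2\kappa)\delta$ and $\sigma=\sigma_{\epsilon_0,\delta_0}$. The required bound is smaller in early rounds, so we treat the first $T_1=\lceil T^{1-\kappa}\rceil$ rounds separately.

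**The first $T_1$ rounds.** Run the $(\epsilon_0,\delta_0)$-private square-root mechanism. Clamp its answer in round $t$ to $[0,t]$ and round it to an integer. By Lemma 1(b), this needs at most $T_1\log_2(T+1)+4$ expected bits.

Using (3), choose a constant $t_0$ such that $G_t\le(1+\kappa)\ln(t)/\pi$ for $t\ge t_0$, and $\sum_{t\ge t_0}2t^{-1-\kappa}\le\beta/5$. By the Gaussian tail bound, with probability at least $1-\beta/5$ every round $t_0\le t\le T_1$ has error at most
$$\frac12+\sigma\sqrt{G_TG_t}\sqrt{2(1+\kappa)\ln t}\le\frac12+(1+\kappa)^{3/2}\sigma\,\frac{\ln t}\pi\sqrt{2\ln T}.$$
Earlier rounds have error at most $t_0$. In addition, with probability at least $1-\beta/5$, the error in the single round $T_1$ is $O(\ln T)$.

**The remaining rounds.** Apply Theorem 1 to an independent copy of the square-root mechanism. By (4), we may take $\beta_0=\beta/5$ and $\alpha_0=\sigma G_T\sqrt{2\ln(10T/\beta)}$. Choose
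$$\epsilon_1=\kappa\epsilon,\qquad\delta_1=\kappa\delta,\qquad\beta_1=\beta/5,\qquad\alpha_1=\kappa\sigma\frac{\ln T}\pi\sqrt{2\ln T}.$$
The hypothesis on $\alpha_1$ holds for large $T$.

Run the resulting counter on $x_{T_1+1},\dots,x_T$ and add $a_{T_1}$ to its answers. Except with further probability $2\beta/5$, all these rounds have error at most
$$\alpha_0+\alpha_1+O(\ln T)\le(1+\kappa+o(1))\,\sigma\frac{\ln T}\pi\sqrt{2\ln T}.$$
In these rounds $\ln T\le\ln(t)/(1-\kappa)$.

**Combining the parts.** For all $t\ge1$ we have $\Psi(t)\ge\ln(t)/\pi+0.48$. For large $T$, the term $0.48\,\sigma\sqrt{2\ln T}$ absorbs $t_0$ and $1/2$. So, with probability at least $1-4\beta/5$, every round has error at most
$$\frac{(1+\kappa)^2}{1-\kappa}\,\sigma\,\Psi(t)\sqrt{2\ln T}.$$
By continuity, we can choose $\kappa$ so that $(1+\kappa)^2\sigma/(1-\kappa)\le(1+\eta)\sigma_{\epsilon,\delta}$.

The two parts are independent and read disjoint inputs, so the counter is $(\epsilon,(1-\kappa)\delta)$-private. Since $\sqrt{\delta_1\alpha_1}=\Theta(\ln^{3/4}T)$, it reads at most $r=T\exp(-\Omega(\ln^{3/4}T))$ bits in expectation.

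To bound every execution, let $\theta=\min\{\beta/5,\kappa\delta/4\}$. Whenever the counter would read more than $r/\theta$ bits, let it output zero from then on. By Markov's inequality, this changes each output distribution by at most $\theta$ in total variation. The failure probability is now at most $\beta$. The second privacy parameter grows by at most $(1+e^\epsilon)\theta\le\kappa\delta$. ∎

**Remark 2 (Explicit sampling).** For the square-root mechanism, Lemma 1 need not be applied to correlated outputs. Run the mechanism on the vector $y$ of sums of consecutive intervals of length $B$ (length one in the first $T_1$ rounds). Round each coordinate of $Ry+z$ to a multiple of $1/T$ before multiplying by $L$. The entries of $L$ lie in $[0,1]$, so each answer moves by at most $1/2$. Each rounded coordinate has entropy $O(\log T)$, so Theorem 2 is unaffected. Given the shift, all sampled variables are then independent, and the sampler needs only one-dimensional Gaussian and Laplace distribution functions.

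## 5 Applications in Continual Release

### 5.1 The trade-off between error and randomness

*Proof of Corollary 1.* (i) The lower bound is Theorem 3. For the upper bound, apply Theorem 1 with
$$\epsilon_0=\epsilon_1=\epsilon/2,\quad\delta_0=\delta_1=\delta/2,\quad\alpha_0=\alpha_1=\alpha/2,\quad\beta_0=\beta_1=1/(3T).$$
If $\delta\ge1/T$, the square-root mechanism is a suitable starting counter by (4).

Otherwise use the Laplace binary mechanism [DNPR10, CSS11]. Each of its errors is a sum of at most $d=\lfloor\log_2T\rfloor+1$ independent Laplace variables of scale $\lambda=2d/\epsilon$. Such a sum exceeds $a$ in magnitude with probability at most $2(4/3)^de^{-a/(2\lambda)}$. A union bound gives error $O(\ln^2(T)/\epsilon)$ with failure probability $\beta_0$.

(ii) Take $\alpha=C'(\ln^{3/2}T+\ln^2(T/r))$ in this construction, with $C'$ large in terms of $\epsilon$ and $\delta$. The main term in the number of bits is at most $r/2$. The rest is at most $2\log_2\log_2T+O(1)\le r/2$. The failure probability is below $1/T$, so after clamping to $[0,T]$ the expected maximum error is at most $\alpha+1$.

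Conversely, let a counter have expected maximum error at most $\alpha'$ on every input. Harrison and Leeman [HL26, Theorem 1] prove $\alpha'=\Omega(\ln^{3/2}T)$ for every $(\epsilon,\delta)$-private mechanism with fixed $\epsilon\le1$ and $0<\delta\le1/4$. By Markov's inequality, the counter is $(3\alpha',1/3)$-accurate. Theorem 3 then gives $\ln(T/r)=O(\sqrt{\alpha'})$. ∎

### 5.2 Continual histogram

Suppose each round brings a vector in $\{0,1\}^u$ with $u\le T/2$, and neighboring streams differ in one entry of one vector. Run an independent copy of the counter from the proof of Corollary 1(i) on each coordinate. A change affects only one copy, so privacy is unchanged. Each copy fails with probability at most $2/(3T)$, so with probability at least $2/3$ all counts have error at most $\alpha$. The number of bits is $u$ times the upper bound in Corollary 1(i).

## 6 Lower bounds

We first bound the error of online maps whose output rarely changes when a bit is flipped. We then extract such a map from any private counter with low entropy.

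### 6.1 Stable online maps

A map $A:\{0,1\}^n\to\mathbb R^n$ is *causal* if $A(x)_t$ depends only on $x_1,\dots,x_t$.

**Lemma 3.** *There is a constant $d_0$ with the following property. Let $d\ge d_0$ be even and let $n=3^d$. Draw independently a causal map $A$ from a countable family, a uniform $x\in\{0,1\}^n$, and a uniform position $i$. If*
$$\Pr[A(x)\ne A(x^{\oplus i})]\le10^{-4}\qquad\text{and}\qquad\Pr\big[\|A(x)-M_{\mathsf{count}}x\|_\infty\le\alpha\big]\ge0.65,$$
*then $\alpha>d^2/200$.*

We prepare the proof for a fixed causal map $A$.

**Levels.** Place a complete ternary tree on $\{1,\dots,n\}$. A node $v$ of height $j$ is an interval of length $|v|=3^j$, and $e(v)$ denotes its last position.

If $A(x)\ne A(x^{\oplus i})$, let $\tau\ge i$ be the first round in which they differ. Define $\mathrm{lev}(x,i)$ as the height of the smallest node containing both $i$ and $\tau$. If the outputs are equal, put $\mathrm{lev}(x,i)=\infty$. The level depends only on the unordered pair $\{x,x^{\oplus i}\}$.

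If $i$ lies in a node $v$ of height $j$, then $\mathrm{lev}(x,i)>j$ exactly when the two outputs agree through round $e(v)$. This event depends only on the first $e(v)$ bits. We write $\Pr_v$ for probability over uniform $x$ and uniform $i\in v$.

**Flows.** An *edge in $v$* joins two points of $\{0,1\}^{e(v)}$ that differ in one position of $v$. It is directed from the bit $0$ to the bit $1$. Give nonnegative weights to the directed paths consisting of $k$ such edges. Let $\mathrm{out}(x)$ and $\mathrm{in}(x)$ be the total weights of the paths that start and end at $x$. The weights form a *$k$-flow in $v$* if

- $\mathrm{out}(x)\le1$ and $\mathrm{in}(x)\le1$ for every $x$; and
- the total weight through each edge is at most $2k/|v|$.

The *value* of the flow is $\mathbb E_x\,\mathrm{out}(x)=\mathbb E_x\,\mathrm{in}(x)\in[0,1]$. The flow is *silent* if every edge that it uses has level greater than the height of $v$.

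We use two operations.

*Lifting.* Appending every possible suffix to every path, with the same weight, moves a flow to a longer cube $\{0,1\}^e$. Both constraints and the value are preserved.

*Deleting.* Suppose a set of edges forms a fraction $\theta$ of the $|v|2^{e-1}$ edges in $v$. Deleting all paths that meet this set lowers the value by at most
$$2^{-e}\cdot\theta|v|2^{e-1}\cdot\frac{2k}{|v|}=k\theta.\tag{6}$$

**Lemma 4.** *A node $v$ of height $j$ has a silent $1$-flow of value at least $1-|v|^{-1/2}-\Pr_v[\mathrm{lev}\le j]$.*

*Proof.* Let $m=|v|$. If an edge raises the number of ones in $v$ from $s$ to $s+1$, give it weight $1/\max\{m-s,s+1\}\le2/m$. A point with $s$ ones in $v$ has $m-s$ outgoing edges and $s$ incoming edges, so this is a $1$-flow. Its value is
$$2^{-m}\sum_{s<m}\min\Big\{\binom ms,\binom m{s+1}\Big\}=1-2^{-m}\binom m{\lfloor m/2\rfloor}\ge1-m^{-1/2}.$$
Delete the edges of level at most $j$ and apply (6). ∎

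The next lemma is where causality is essential.

**Lemma 5 (Doubling).** *Let $v$ have height $j$, and let $v_1,\dots,v_m$ be its descendants of height $j'<j$, from left to right. If each $v_l$ has a silent $k$-flow of value $\phi_l$, then $v$ has a silent $2k$-flow of value at least*
$$\frac1m\sum_{l=1}^m\phi_l-m^{-1/2}-2k\Pr_v[j'<\mathrm{lev}\le j].$$

*Proof.* Lift the given flows to $\{0,1\}^{e(v)}$ and average them. They use disjoint sets of edges, so each edge carries at most $2k/(m|v_l|)=2k/|v|$. The average is therefore a $k$-flow $\omega$ in $v$, of value $\bar\phi=\frac1m\sum_l\phi_l$.

Let $\Delta_l(x)=\mathrm{out}_l(x)-\mathrm{in}_l(x)\in[-1,1]$ be the imbalance of the $l$-th flow. It depends only on the first $e(v_l)$ bits. The paths in $v_l$ leave the bits before $v_l$ unchanged, so $\Delta_l$ has mean zero given those bits. Hence $\mathbb E[\Delta_{l'}\Delta_l]=0$ for $l'<l$, and the flow $\omega$ satisfies
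$$\mathbb E\,|\mathrm{out}-\mathrm{in}|\le\Big(\frac1{m^2}\sum_l\mathbb E\Delta_l^2\Big)^{1/2}\le m^{-1/2}.$$

Now join the paths in pairs. If paths $\gamma$ and $\gamma'$ of positive weight end and start at $x$, respectively, give their concatenation the weight
$$\frac{\omega(\gamma)\,\omega(\gamma')}{\max\{\mathrm{in}(x),\mathrm{out}(x)\}}.$$
Each old path $\gamma$ is used with total weight at most $\omega(\gamma)$ as a first half, and at most $\omega(\gamma)$ as a second half. So the starting and ending weights do not increase, and the weight through each edge at most doubles. The result is a $2k$-flow. Counting paths by their midpoints shows that its value is
$$\mathbb E\min\{\mathrm{in},\mathrm{out}\}\ge\bar\phi-m^{-1/2}.$$
All its edges have level greater than $j'$. Delete the paths containing an edge of level in $(j',j]$ and apply (6). ∎

*Proof of Lemma 3.* Let $K=2^q$ satisfy $d/2<K\le d$. Put $g_b=10+2b$ and $D_b=g_0+\dots+g_{b-1}$, with $D_0=0$. Since $D_{q+1}=O(\log^2d)$, we can choose $d_0$ so that $D_{q+1}\le d/2$. Let $J=\{d/2,\dots,d-1\}$. For now, fix $A$ and let $p=\Pr_{x,i}[\mathrm{lev}(x,i)<\infty]$.

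**Step 1: long silent flows.** Let $j\in J$. Apply Lemma 4 to all nodes of height $j-D_q$, which is at least $g_q$. For $b=q-1,\dots,0$, apply Lemma 5 to pass from height $j-D_{b+1}$ to height $j-D_b$. This step has $m=3^{g_b}$ and produces paths of length $K2^{-b}$.

Every node $v$ of height $j$ thus receives a silent $K$-flow, of value $\phi_v$ say. Using $\sum_b3^{-g_b/2}\le1/162$, we get
$$\operatorname*{avg}_v(1-\phi_v)\le\frac1{162}+p+K\sum_{b<q}2^{-b}\Pr[j-D_{b+1}<\mathrm{lev}\le j-D_b].\tag{7}$$

**Step 2: a flow forces error at its scale.** Let $Z=M_{\mathsf{count}}x-A(x)$. For a node $v$, let $\mathrm{mid}_v$ be the average of the maximum and the minimum of $Z$ on $v$, and let $\mathrm{osc}_v$ be their difference. For a node $u$ of height $j+1$ with children $u_1,u_2,u_3$, put
$$F_u=\mathrm{mid}_{u_3}-\mathrm{mid}_{u_1}.$$

Lift the flow of $u_2$ to $\{0,1\}^{e(u)}$ and delete the paths containing an edge of level $j+1$. Along each remaining path, the outputs through round $e(u)$ are constant. So $Z$ is unchanged on $u_1$ and increases by $K$ on $u_3$. Therefore $F_u$ increases by $K$, and one end of the path has $|F_u|\ge K/2$. Since $\mathrm{out},\mathrm{in}\le1$, (6) gives
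$$2\Pr_x[|F_u|\ge K/2]\ge\phi_{u_2}-K\Pr_{u_2}[\mathrm{lev}=j+1].\tag{8}$$

Choose $j\in J$ uniformly, and then a uniform node $U$ of height $j+1$. Middle children make up a third of the nodes of height $j$. Restricting a nonnegative average to them therefore increases it by a factor of at most three. Moreover,
$$\sum_{j\in J}\Pr[j-D_{b+1}<\mathrm{lev}\le j-D_b]\le g_bp,\qquad\sum_{j\in J}\Pr[\mathrm{lev}=j+1]\le p,$$
and $\sum_{b\ge0}2^{-b}g_b=24$. Combining (7) and (8),
$$1-2\Pr_{x,U}[|F_U|\ge K/2]\le3\Big(\frac1{162}+p+\frac{25Kp}{d/2}\Big)\le\frac1{54}+153p.$$

Now average over $A$. Since $\mathbb E\,p\le10^{-4}$, we obtain $\Pr[|F_U|\ge K/2]\ge0.48$. With the accuracy assumption,
$$\Pr\big[|F_U|\ge K/2\ \text{ and }\ \|Z\|_\infty\le\alpha\big]\ge0.13>1/8.\tag{9}$$

**Step 3: summing over scales.** This step follows [BDL26, HL26]. For each child $u_c$ of $u$, the range of $Z$ on $u_c$ lies within its range on $u$. Hence $|\mathrm{mid}_{u_c}-\mathrm{mid}_u|\le(\mathrm{osc}_u-\mathrm{osc}_{u_c})/2$, and
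$$|F_u|\le\frac12\sum_{c=1}^3(\mathrm{osc}_u-\mathrm{osc}_{u_c}).$$
Let $O_j$ be the average of $\mathrm{osc}_v$ over the nodes of height $j$. For every $A$ and $x$,
$$\mathbb E_U|F_U|\le\frac2d\sum_{j\in J}\frac32(O_{j+1}-O_j)\le\frac{6\|Z\|_\infty}d.$$
Together with (9), this gives $K/16\le6\alpha/d$. Thus $\alpha\ge Kd/96>d^2/200$. ∎

### 6.2 From few random bits to stability

*Proof of Theorem 3.* Set
$$\ell=\lfloor1/\epsilon\rfloor,\qquad k^*=\min\{\alpha,10^{-5}/\delta\},\qquad m=\lfloor k^*/\ell\rfloor,\qquad k=m\ell,$$
with $k^*=\alpha$ if $\delta=0$. The hypotheses give $k^*\ge\ell\ge1/(2\epsilon)$. So $m\ge1$ and $k^*/2\le k\le k^*$.

Let $d$ be the least even integer with $d\ge d_0$ and $d^2\ge200\alpha/k$, and let $n=3^d$. Since $\alpha/k\le2\max\{1,10^5\delta\alpha\}$,
$$n\le2^{O(1+\sqrt{\delta\alpha})}.\tag{10}$$

**The input distribution.** Divide the stream into $\lfloor T/(nk)\rfloor$ windows of length $nk$, followed by zeros. Each window consists of $n$ segments of length $k$.

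For $x\in\{0,1\}^n$, let $\xi(x)$ be the window whose $i$-th segment repeats the bit $x_i$. For $0\le c\le m$, obtain $\xi_c(x,i)$ from $\xi(x)$ by replacing segment $i$ with $1^{c\ell}0^{k-c\ell}$. These $m+1$ windows connect $\xi(x)$ and $\xi(x^{\oplus i})$ in steps of $\ell$ bits.

Let $\nu$ be the distribution that equals $\xi(x)$ or $\xi_c(x,i)$, each with probability $1/2$, for uniform $x$, $i$ and $c$. Fill the windows independently with contents $X_1,X_2,\ldots\sim\nu$.

Let $Y_w$ be the outputs during window $w$, and let $\mathcal P_w=(X_{<w},Y_{<w})$ be its *past*. Because the counter is online, $\mathcal P_w$ is independent of $X_w$. Lemma 1(a) and the chain rule give
$$r\ge\sum_w\mathsf H(Y_w\mid\mathcal P_w,X_w).\tag{11}$$
Fix a window, write $\mathcal P$ for its past, and let $\theta$ be its term in (11). We show that $\theta>10^{-6}/m$.

**A causal prediction.** For a past $P$ and any window content $\xi$, let $Q_{P,\xi}$ be the conditional distribution of the outputs during the window. Define $\Gamma_P(\xi)$ one round at a time. In each round, take the most likely output given the outputs already chosen, and break ties toward the smallest value. The map $\Gamma_P$ is causal.

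If some output sequence has probability $q>1/2$, this rule selects it, and $1-q\le\log_2(1/q)\le\mathsf H(Q_{P,\xi})$. Otherwise $\mathsf H(Q_{P,\xi})\ge1$. In both cases the prediction fails with probability at most $\mathsf H(Q_{P,\xi})$.

Let $\mu(\xi)$ be this failure probability averaged over $\mathcal P$. Then $\mathbb E_\nu\,\mu\le\theta$, and so
$$\mathbb E_x\,\mu(\xi(x))\le2\theta,\qquad\mathbb E_{x,i}\sum_{c=0}^m\mu(\xi_c(x,i))\le2(m+1)\theta\le4m\theta.\tag{12}$$

**Privacy makes the prediction stable.** Let $\xi,\xi'$ differ in $\ell$ bits, and fix the inputs outside the window. Consider the event that $\Gamma_{\mathcal P}(\xi)\ne\Gamma_{\mathcal P}(\xi')$ and the outputs during the window equal $\Gamma_{\mathcal P}(\xi)$. This event is determined by the counter's outputs.

On content $\xi$, it occurs whenever the two predictions differ and the prediction succeeds. On content $\xi'$, it occurs only if the prediction fails. Applying (2) and averaging over the inputs outside the window gives
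$$\Pr[\Gamma_{\mathcal P}(\xi)\ne\Gamma_{\mathcal P}(\xi')]\le\mu(\xi)+3\mu(\xi')+3\ell\delta.\tag{13}$$

Let $S_P$ be the number of input ones in the past $P$. Define a causal map on $\{0,1\}^n$ by
$$A_P(x)_i=\frac{\Gamma_P(\xi(x))_{ik}-S_P}{k}.$$
Sum (13) along $\xi_0(x,i),\dots,\xi_m(x,i)$ and use (12). This gives
$$\Pr[A_{\mathcal P}(x)\ne A_{\mathcal P}(x^{\oplus i})]\le16m\theta+3k\delta\le16m\theta+3\cdot10^{-5}.$$
The accuracy of the counter and (12) also give
$$\Pr\big[\|A_{\mathcal P}(x)-M_{\mathsf{count}}x\|_\infty\le\alpha/k\big]\ge\tfrac23-2\theta.$$

If $\theta\le10^{-6}/m$, then Lemma 3 applies and yields $\alpha/k>d^2/200$. This contradicts the choice of $d$. So every term in (11) exceeds $10^{-6}/m$, and
$$r\ge\Big\lfloor\frac T{nk}\Big\rfloor\frac{10^{-6}}m\ge\frac{10^{-6}\,T\ell}{nk^2}-1\ge\frac{10^{-6}\,T}{2n\epsilon\alpha^2}-1.$$
The theorem follows from (10). ∎

### 6.3 Adaptive streams

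In the adaptive model of [JRSS23], an adversary chooses each bit after seeing the earlier outputs. In one round of its choice, the counter receives a secret bit instead. The adversary's views for the two values of this bit must be $(\epsilon,\delta)$-indistinguishable. Our first layer is not private in this model, because the adversary can learn the shift. No other construction can provide the exponential saving there.

**Theorem 4.** *If the counter in Theorem 3 is also private in the adaptive model, then $r\ge T/(C\epsilon\alpha^2)-1$.*

*Proof.* Repeat the preceding construction with $n=1$ and $m=\lceil3\alpha/\ell\rceil$, so that $3\alpha\le k\le4\alpha$. The possible contents are $\xi_c=1^{c\ell}0^{k-c\ell}$. By accuracy and (12), with probability at least $1/3-4\theta$ both $\Gamma_{\mathcal P}(\xi_0)$ and $\Gamma_{\mathcal P}(\xi_m)$ have error at most $\alpha$. They then differ, since $k>2\alpha$.

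After seeing $\mathcal P$, the adversary picks the least $c$ with $\Gamma_{\mathcal P}(\xi_c)\ne\Gamma_{\mathcal P}(\xi_{c+1})$, or $c=0$ if there is none. Each of the $\ell$ single-bit changes from $\xi_c$ to $\xi_{c+1}$ is a valid adaptive challenge, so (2) applies. The argument for (13) gives
$$\tfrac13-4\theta\le4\sum_{c=0}^m\mu(\xi_c)+3\ell\delta\le16m\theta+3\cdot10^{-5}.$$
Thus $\theta\ge1/(100m)$ in every window. By (11), $r\ge T\ell/(100k^2)-1\ge T/(3200\epsilon\alpha^2)-1$. ∎

## 7 Conclusion

We asked how much randomness the fine-grained error bound of [FHU22] requires, and showed the following.

1. For fixed privacy parameters with small $\delta>0$, the bound needs $T\exp(-\Theta(\ln^{3/4}T))$ random bits.
2. For error $\alpha$ in general, the cost is of order $T/(\epsilon\alpha^2)$ until $\alpha$ reaches $1/\delta$. Beyond that point it falls exponentially in $\sqrt{\delta\alpha}$.
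3. The exponential saving is impossible for adaptively chosen streams.

Two questions remain open: the exact constant in the exponent, and whether the additive $\log\alpha$ in Theorem 1 is necessary.
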